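\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathcal E}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\by}{\boldsymbol y}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\FN}{\mathrm{FN}}
\DeclareMathOperator{\ips}{IPS}

\title{Who Has to Pick the Cherries?\\ An Exact Characterization of the Strict Metrics\\ That Force Cherry-Picking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier \emph{cherry-picks} when it prefers a weaker candidate to a stronger one from the same group. The main theorem of Favier and Calders states that equalizing a strict evaluation metric across groups can force every optimal classifier to cherry-pick, unless the metric is constant on Pareto-optimal models. We replace this statement with a necessary and sufficient condition, valid for all continuous strict metrics of the confusion matrix and for any number of groups. The condition shows that the original statement is false: an explicit strict polynomial metric never forces cherry-picking, whatever the population, the groups and the objective. For familiar metrics, on the other hand, more is true than was claimed. On every population whose scores are continuously distributed over an interval, equalizing balanced accuracy, the G-mean, the Matthews coefficient or Cohen's kappa can force cherry-picking between groups of any prescribed sizes. The groups have equal base rates and almost identical ROC curves, and the weight of fairness can be arbitrarily small. We also give an exact criterion for the case where the objective is fixed in advance to be accuracy or another Immediate Utility.
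\end{abstract}

\section{Introduction}

A common way to make a classifier fair is to choose a metric and penalize the difference between its values on different groups. One hopes that the optimal classifier then simply uses a different threshold in each group. If it does not, it \emph{cherry-picks}: it rejects someone in favor of a less qualified member of the same group \cite{dwork,fleisher}.

Favier and Calders \cite{FC} studied this question for general metrics and general objectives. Their main result concerns \emph{strict} metrics, which increase whenever one kind of error is reduced and the other is not increased. It states that, on an atomless population, every strict metric that is not constant on the Pareto-optimal models forces cherry-picking for some two groups and some objective. They note that this implication cannot be reversed, and that a complete characterization appears difficult without further assumptions.

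We give such a characterization for strict metrics of the confusion matrix. What matters is whether the metric is \emph{monotone} along ROC curves, and how it trades the two kinds of error. A strict metric is safe exactly when it favors one decision so strongly that any sacrifice made for parity can be recovered by moving thresholds. Such metrics exist, so the theorem of \cite{FC} needs a different hypothesis. For the usual metrics we prove its conclusion in a considerably stronger form.

\section{Understanding Forced Cherry-Picking}

The following scenario shows the mechanism.

\begin{example}\label{ex:clinic}
A clinic screens two communities of equal size. In the first, half of the patients have risk $0.2$ and half have risk $0.8$. In the second, the two risks are $0.1$ and $0.9$. The clinic must be equally accurate in both communities, and it wants an overall sensitivity and specificity of at least $80\%$.

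Accuracy in the first community cannot exceed $80\%$. The targets therefore require exactly $80\%$ in both, and in the first community the clinic must refer exactly the high-risk patients. In the second community it has two options.
\begin{enumerate}
\item It refers patients in order of risk. Accuracy is $80\%$ only if it refers $3/8$ or $5/8$ of them. The first choice misses the sensitivity target, and the second misses the specificity target.
\item It refers $7/8$ of the high-risk patients and $1/8$ of the low-risk patients. All requirements are met, but some high-risk patients have lost their place to low-risk ones.
\end{enumerate}
\end{example}

Neither community is a minority, and their base rates agree. The cause lies in the metric: as the threshold moves, accuracy first rises and then falls. To lower the accuracy of the second community with a threshold, the clinic has to go down one side of this peak, and both sides upset the balance of errors.

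\section{Related Works and Contributions}

\subsection{On Fairness in Machine Learning}
Group-wise thresholds are optimal for linear objectives under Demographic Parity and Equal Opportunity \cite{corbett,hardt,menon}. Zeng et al.\ \cite{zeng1} also treat accuracy parity with accuracy as the objective. Favier and Calders \cite[Theorem 7]{FC} allow every monotone objective, provided that the partial derivatives of the metric in the true negatives and the true positives have a non-positive product. That condition excludes all strict metrics. Theorem~\ref{thm:main} identifies the strict metrics that have the same guarantee.

\subsection{On Cherry-Picking}
Thresholds can fail under Equalized Odds \cite{hardt}, Predictive Parity \cite{baumann,zeng2} and Sufficiency \cite{baumann,benger}. Wilms and Heitz \cite{wilms} consider linear objectives and metrics that are conditional or unconditional expected utilities. They show that optimal rules are lower-bound or upper-bound thresholds, and that the latter do occur. For linear objectives, Theorem~\ref{thm:linear} decides, for every continuous metric, whether lower-bound thresholds always suffice.

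The closest result to ours is \cite[Theorem 9]{FC}, described in the introduction. Corollary~\ref{cor:counter} refutes it, Theorem~\ref{thm:twins} corrects it and strengthens its conclusion, and Theorem~\ref{thm:main} gives an equivalence. We take from \cite{FC} the framework and the idea of splitting a population into nearly identical groups with equal base rates. The device of making one group very small appears in \cite{zeng2,FC}.

\subsection{On Cake-Cutting}
Following \cite{FC}, we describe a group by its set of achievable confusion matrices, called the Individual Pieces Set (IPS) in cake-cutting. We use only classical facts about this set: the Neyman--Pearson lemma \cite{NP} and the theorem of Dvoretzky, Wald and Wolfowitz \cite{DWW}.

\section{Notation \& Definitions}

\subsection{Scores and Confusion Matrices}
A \emph{population} is a probability space $X$ with a binary label. The \emph{score} $s(x)$ is the probability that $x$ has label $1$, and a \emph{model} assigns to each $x$ a probability of being accepted. A \emph{law} is a probability measure $\nu$ on $[0,1]$ whose mean $p$, the \emph{base rate}, lies in $(0,1)$. A \emph{group} is a subset of $X$ of positive measure whose conditional score distribution is a law.

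A model \emph{does not cherry-pick} if each group has a threshold such that, almost everywhere, the model accepts above it and rejects below it. Up to null sets, this is the definition of \cite{FC}.

We write a confusion matrix as $z=(p,q,\rho)$, where $q$ is the acceptance rate. Its four entries are
\[
\TP=\rho,\qquad \FP=q-\rho,\qquad \FN=p-\rho,\qquad \mathrm{TN}=\eta:=1-p-q+\rho .
\]
\emph{Immediate Utility} is $U_t(z)=\rho-tq$. For matrices with the same base rate, the Pareto order $z\lesssim z'$ means $\eta\le\eta'$ and $\rho\le\rho'$. Equivalently, $U_t(z)\le U_t(z')$ for all $t\in[0,1]$.

\subsection{The IPS and Its Front}
Let $L_\nu(q)$ be the integral over $[0,q]$ of the non-increasing quantile function of $\nu$. The matrices $\tau_\nu(q)=(p,q,L_\nu(q))$, $q\in[0,1]$, form the \emph{front} of $\nu$. This is its ROC curve in other coordinates.

Throughout, $I=[l,u]$ with $0\le l<u\le1$. A law is \emph{regular} on $I$ if it has no atoms and its support is $I$. Regular laws are weakly dense among the laws on $I$. We use the following standard facts.
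\begin{itemize}
\item The matrices achievable on a group with law $\nu$ form the compact convex set
\[
\ips(\nu)=\{(p,q,\rho): 0\le q\le 1,\ p-L_\nu(1-q)\le\rho\le L_\nu(q)\}.
\]
A model does not cherry-pick in the group if and only if its matrix lies on the front.
\item The maximizers of $U_t$ accept $s>t$ and reject $s<t$. The maximizing matrix is unique if and only if $\nu(\{t\})=0$.
\item If $\nu$ is a law on $I$, then $L_\nu$ is concave with slopes in $I$. Weak convergence of laws is equivalent to uniform convergence of the functions $L_\nu$.
\item Mixtures satisfy $\ips((1-\delta)\mu+\delta\pi)=(1-\delta)\ips(\mu)+\delta\ips(\pi)$.
\item If $\nu$ is regular on $I$, then $L_\nu$ is strictly concave and $C^1$, with $L_\nu'(0)=u$ and $L_\nu'(1)=l$. Every matrix of $\ips(\nu)$ with $0<q<1$ then has four positive entries.
\end{itemize}

\section{The Fairness Optimization Problem}

\begin{definition}[Metrics]
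A \emph{metric} $\F$ is a continuous real function on the confusion matrices with $0<p<1$. It is an \emph{evaluation metric} if it is non-decreasing for $\lesssim$. An evaluation metric is \emph{strict} if $\F(z)<\F(z')$ whenever $z\lesssim z'$ are distinct and have positive entries.
\end{definition}

This is strictness in the sense of \cite{FC} on populations with \emph{aleatoric uncertainty}, that is, with $0<s<1$ almost everywhere. By passing to the midpoint, we see that the strict inequality holds as soon as one of $z,z'$ has positive entries.

\begin{definition}[Fairness Problem]
An \emph{instance} consists of laws $\nu_1,\dots,\nu_k$ and positive weights $w_i$ with sum $1$. A \emph{profile} is a tuple $\bz$ with $z_i\in\ips(\nu_i)$. It is a \emph{threshold profile} if each $z_i$ lies on its front. Its \emph{pooled matrix} and \emph{gap} are
\[
\bar z=\sum_i w_iz_i,\qquad g(\bz)=\max_i\F(z_i)-\min_i\F(z_i).
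\]
Given an evaluation metric $\E$ and $\lambda\in(0,\infty]$, the \emph{fairness problem} is to maximize $\E(\bar z)-\lambda g(\bz)$, where $\lambda=\infty$ stands for the constraint $g=0$. The problem \emph{forces cherry-picking} if it has solutions and none of them is a threshold profile. The metric $\F$ is \emph{safe} on the instance if no choice of $\E$ and $\lambda$ forces cherry-picking.
\end{definition}

Disjoint groups define an instance, with weights proportional to their sizes. The problem of \cite{FC} has $k=2$ and $\lambda=1$. Our first step is to eliminate $\E$.

\begin{definition}[Witness]
A threshold profile $\by$ \emph{replaces} $\bz$ if $\bar z\lesssim\bar y$ and $g(\by)\le g(\bz)$. A profile with no replacement is a \emph{witness}. A witness of the form $(z,z)$ with $\rho\ge pq$ is a \emph{common witness}.
\end{definition}

\begin{lemma}\label{lem:witness}
A metric is safe on an instance if and only if there is no witness. If there is one, some concave, strict, $C^1$ evaluation metric forces cherry-picking with $\lambda=1$. If there is one with gap $0$, a single concave $C^1$ evaluation metric forces cherry-picking for all $\lambda\in(0,\infty]$.
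\end{lemma}

The next lemma lets us construct laws first and actual groups afterwards.

\begin{lemma}\label{lem:transfer}
\begin{enumerate}
\item[(a)] If an instance has a witness, so does every instance with the same weights and sufficiently close laws. The same holds for common witnesses if the base rates are unchanged.
\item[(b)] Let $X$ be atomless with score law $\mu$. Suppose $m_1\nu_1+m_2\nu_2\le\mu$ for laws $\nu_i$ and numbers $m_i>0$. Then $X$ has disjoint groups of sizes $m_1,m_2$ whose base rates are those of $\nu_1,\nu_2$ and whose laws are arbitrarily close to $\nu_1,\nu_2$.
\end{enumerate}
\end{lemma}

The last lemma says that a very small group is judged by the Immediate Utility that the large group maximizes.

\begin{lemma}\label{lem:small}
Let $\mu_n\to\mu$ and $t\in[0,1]$, and suppose $U_t$ has a unique maximizer $c$ on $\ips(\mu)$. Let $c_n$ maximize $U_t$ on $\ips(\mu_n)$. Then $c_n\to c$.

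Moreover, let $z_n\to z$ in $\ips(\nu)$, and give $(\nu,\mu_n)$ the weights $(w_n,1-w_n)$ with $w_n\to0$. Suppose there are threshold profiles whose pooled $U_t$ is at least that of $(z_n,c_n)$ and whose gap is at most $g(z_n,c_n)+o(1)$. Then some $y$ on the front of $\nu$ satisfies
\[
U_t(y)\ge U_t(z),\qquad |\F(y)-\F(c)|\le|\F(z)-\F(c)|.
\]
\end{lemma}

All three lemmas are proved in the Appendix.

\section{Exactly When Optimizing Fairness Leads to Cherry-Picking}

\subsection{Partitions of a Given Population}

Let $X$ have score law $\mu$ and base rate $p$, and write $L=L_\mu$. An \emph{$\varepsilon$-twin partition} splits $X$ into two groups whose laws $\nu_i$ have base rate $p$ and satisfy $\|L_{\nu_i}-L\|_\infty<\varepsilon$. Derivatives of $\F$ are taken in $(q,\rho)$ with $p$ fixed.

\begin{theorem}\label{thm:twins}
Let $\mu$ be regular on $I$, let $\F$ be a metric, and put $f(q)=\F(\tau_\mu(q))$.
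\begin{enumerate}
\item[(a)] If $\F$ is strict and $f$ is not strictly monotone, then for every $\varepsilon>0$ some $\varepsilon$-twin partition has a common witness.
\item[(b)] Suppose that, for some $q_0\in(0,1)$, $\F$ is differentiable at $\tau_\mu(q_0)$ with non-zero gradient and $f'(q_0)=0$. Then for every $\varepsilon>0$ and \emph{every} $w\in(0,1)$, some $\varepsilon$-twin partition with sizes $w,1-w$ has a common witness.
\item[(c)] Conversely, suppose that $\F$ is $C^1$ on the matrices of base rate $p$ and that $f'$ has no zero in $[0,1]$. Then for every $w\in(0,1)$ there is $\varepsilon>0$ such that $\F$ is safe on all $\varepsilon$-twin partitions with sizes $w,1-w$.
\end{enumerate}
In (a) and (b), a single concave evaluation metric forces cherry-picking for all $\lambda\in(0,\infty]$.
\end{theorem}

\begin{proof}
The final sentence follows from Lemma~\ref{lem:witness}. For (a) and (b), by Lemma~\ref{lem:transfer} it suffices to write $\mu=w\nu+(1-w)\nu'$, where $\nu,\nu'$ have mean $p$, are as close to $\mu$ as we wish, and have a common witness for these weights.

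\medskip\noindent\textbf{(a)} We take $\nu=(1-\delta)\mu+\delta\pi$. Here $\pi$ is the mixture with mean $p$ of the conditional laws of $\mu$ on two short intervals, one on each side of $p$. Since $\nu$ has bounded density with respect to $\mu$, the measure $\mu_w=(\mu-w\nu)/(1-w)$ is a law with mean $p$ for small $w$, and $\mu_w\to\mu$ as $w\to0$. We choose first $\pi$, then $\delta$, then $w$, and set $\nu'=\mu_w$.

\smallskip\noindent\emph{Case 1: $f$ has a local minimum at some $q_0\in(0,1)$.}
Let $c=\tau_\mu(q_0)$ and $t=L'(q_0)$. By strict concavity,
\[
L(q_0)<\min\{uq_0,\ p-l(1-q_0)\}.
\]
The right side is the height of the front of the law on $\{l,u\}$ with mean $p$. Short intervals at $l$ and $u$ therefore give $L_\pi(q_0)>L(q_0)$. Fix an open neighborhood $N\subset(0,1)$ of $q_0$ on which $L_\pi>L$ and $f\ge f(q_0)$. On $N$ we have $L_\nu\ge(1-\delta)L+\delta L_\pi>L$, so strictness gives
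\[
\F(\tau_\nu(q))>f(q)\ge\F(c)\qquad(q\in N).
\]
Since $c$ is the unique maximizer of $U_t$ on $\ips(\mu)$, for small $\delta$ we also have
\[
U_t(\tau_\nu(q))<U_t(c)\qquad(q\notin N).
\]
Let $c_w$ maximize $U_t$ on $\ips(\mu_w)$. Then $c_w\to c$, and $pq_0<L(q_0)<L_\nu(q_0)$, so $c_w\in\ips(\nu)$ for small $w$. If $(c_w,c_w)$ had replacements along a sequence $w\to0$, Lemma~\ref{lem:small} would give $y$ on the front of $\nu$ with $U_t(y)\ge U_t(c)$ and $\F(y)=\F(c)$. The last two displays exclude this.

\smallskip\noindent\emph{Case 2: $f$ has no local minimum in $(0,1)$.}
As $f$ is not strictly increasing, there are $a<b$ with $f(a)\ge f(b)$. If $f(1)=\max f$, the minimum of $f$ over $[a,1]$ would be attained in $(a,1)$, which is excluded. The endpoint $0$ is symmetric. Hence $\max f>\max\{f(0),f(1)\}$.

Choose $\pi$ supported in $[p-r,p+r]$ with $0<r<2L(1/2)-p$. For $0<q<1$, concavity of $L$ gives
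\[
L_\pi(q)-pq\le r\min\{q,1-q\}<L(q)-pq .
\]
For $t=L'(q)$, the maximum of $U_t$ is thus smaller on $\ips(\pi)$ than on $\ips(\mu)$. By the mixture formula it is also smaller on $\ips(\nu)$. It follows that $L_\nu<L$ on $(0,1)$.

For small $\delta$, the maximum of $\F$ on the front of $\nu$ exceeds $f(0)$ and $f(1)$, so it is attained at some $z=\tau_\nu(q)$ with $0<q<1$. This $z$ lies strictly below the front of $\mu$ and belongs to $\ips(\mu_w)$ for small $w$. Suppose $(z,z)$ had replacements along a sequence $w\to0$. A limit point $(y,y')$ of them has $y$ on the front of $\nu$, $y'$ on the front of $\mu$, $z\lesssim y'$, and $\F(y')=\F(y)\le\F(z)$. Since $y'\ne z$, this contradicts strictness.

\medskip\noindent\textbf{(b)} Let $c=\tau_\mu(q_0)$ and $t=L'(q_0)\in(l,u)$. As $f'(q_0)=0$, the gradient of $\F$ at $c$ is $\kappa(-t,1)$ with $\kappa\ne0$. We give all individuals with scores near $t$ to the second group, and make the first group slightly harder to predict.

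Fix non-degenerate closed intervals $J_-\subset[l,t)$ and $J_+\subset(t,u]$. For small $r,\delta>0$ let $\nu=h\mu$, where $h=0$ on $(t-r,t+r)$, $h$ is affine on each of $J_\pm$, and $h=1$ elsewhere. We determine the affine pieces by
\begin{align*}
\nu(s>t)&=q_0, & \int_{s>t}s\,d\nu&=L(q_0)-\delta,\\
\nu(s<t)&=1-q_0, & \int_{s<t}s\,d\nu&=p-L(q_0)+\delta .
\end{align*}
The Gram matrix of $1$ and $s$ in $L^2(\mu|_{J_\pm})$ is invertible. These equations therefore have a solution, and $h\to1$ uniformly on $J_\pm$ as $r,\delta\to0$. For small $r,\delta$ we get $0\le h\le1/w$, and both $\nu$ and $\nu'=(\mu-w\nu)/(1-w)$ are laws with mean $p$ close to $\mu$. Fix such an $r$ and let $\delta\to0$.

Put $z=\tau_\nu(q_0)=(p,q_0,L(q_0)-\delta)$. The matrix $\tau_{\nu'}(q_0)$ maximizes $U_t$ on $\ips(\nu')$, and $L_{\nu'}(q_0)=L_\nu(q_0)+\delta/(1-w)$. In particular $z\in\ips(\nu')$. Suppose that $(z,z)$ is replaced by $y=\tau_\nu(q_0+a)$ and $y'=\tau_{\nu'}(q_0+a')$. Since $\nu$ has no mass within distance $r$ of $t$,
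\[
e:=U_t(y)-U_t(z)\le-r|a|,\qquad e':=U_t(y')-U_t(z)\le\frac{\delta}{1-w}.
\]
Let $\Delta_0,\Delta_1\ge0$ be the pooled gains in $U_0$ and $U_1$. Then
\[
0\le(1-t)\Delta_0+t\Delta_1=we+(1-w)e'\le\delta,\qquad \Delta_0-\Delta_1=wa+(1-w)a' .
\]
The first relation shows that $e,e',a,\Delta_0,\Delta_1$ are $O(\delta)$. The second then gives $a'=O(\delta)$. Thus $y$ and $y'$ lie within $O(\delta)$ of $c$.

On $(t-r,t+r)$ we have $\nu'=\mu/(1-w)$, which does not depend on $\delta$ and charges every subinterval. The slopes of $L_{\nu'}$ between $q_0$ and $q_0+a'$ are therefore $t+o(1)$, and so $e'=\delta/(1-w)+o(\delta)$. Differentiability at $c$ now gives
\[
\frac{\F(y')-\F(y)}{\kappa}=e'-e+o(\delta)\ge\frac{\delta}{1-w}+o(\delta)>0 .
\]
A replacement of $(z,z)$ has gap $0$, so $(z,z)$ is a witness for small $\delta$.

\medskip\noindent\textbf{(c)} This part is proved in the Appendix.
\end{proof}

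\begin{corollary}\label{cor:usual}
On every population with a regular score law, the conclusion of Theorem~\ref{thm:twins}(b) holds for balanced accuracy, the G-mean, the Matthews coefficient and Cohen's kappa. It holds for accuracy if $l<1/2<u$, and for the $F_\beta$ score if $l<p/(1+\beta^2p)$.
\end{corollary}

\begin{proof}
The first four metrics are
\[
\frac12+\frac{\rho-pq}{2p(1-p)},\qquad \sqrt{\frac{\rho\eta}{p(1-p)}},\qquad \frac{\rho-pq}{\sqrt{p(1-p)q(1-q)}},\qquad \frac{2(\rho-pq)}{p+q-2pq},
\]
with the third extended continuously by $0$ at $q\in\{0,1\}$. Each has $f(0)=f(1)$, so Rolle's theorem provides $q_0$. For accuracy, $f'=2L'-1$. For $F_\beta=(1+\beta^2)\rho/(\beta^2p+q)$, we have $f'(0)>0$, and $f'(1)$ has the sign of $l(1+\beta^2p)-p$. In every case $\partial_\rho\F>0$ at $\tau_\mu(q_0)$.
\end{proof}

\subsection{The Characterization}

When groups may differ substantially, a second condition is needed. For a matrix $c=(p,q,\rho)$, let
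\[
\theta(c)=\frac{p-\rho}{1-q}\quad\text{if }q<1,\qquad \theta(c)=0\quad\text{if }q=1 .
\]
This is the false omission rate, the mean score of the rejected individuals. By concavity, $\theta(\tau_\nu(q))$ is non-increasing in $q$.

For $z\in\ips(\nu)$ and $\theta\in[0,1]$, consider the points of the front of $\nu$ where $U_\theta\ge U_\theta(z)$. Let $z^\theta$ be the one with the smallest acceptance rate. That rate is at most the rate of $z$, and if it is positive then $U_\theta(z^\theta)=U_\theta(z)$.

\begin{definition}[Acceptance-Driven Metric]
A metric $\F$ is \emph{acceptance-driven on $I$} if the following hold for all laws $\nu,\nu'$ on $I$.
\begin{itemize}
\item[(A1)] The function $q\mapsto\F(\tau_\nu(q))$ is non-decreasing.
\item[(A2)] If $z\in\ips(\nu)$, $c$ is on the front of $\nu'$, and $\F(c)\le\F(z)$, then $\F(z^{\theta(c)})\le\F(z)$.
\end{itemize}
It is \emph{rejection-driven on $I$} if it becomes acceptance-driven on $1-I$ when the names of the two labels, and of the two decisions, are exchanged.
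\end{definition}

Condition (A2) bounds the rate at which $\F$ trades the two errors. Suppose that a group is rated at least as well as $c$. If we bring its matrix to the front by removing acceptances with mean score $\theta(c)$, its rating must not go up. Neither condition involves an objective or the sizes of the groups.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\F$ be a strict evaluation metric, and let $X$ be an atomless population whose score law has support $I$. The following are equivalent.
\begin{enumerate}
\item $\F$ is safe on the instance defined by any two disjoint groups of $X$.
\item $\F$ is safe on every instance with laws on $I$, for any number of groups.
\item $\F$ is acceptance-driven or rejection-driven on $I$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication $2\Rightarrow1$ is immediate.

\medskip\noindent\textbf{$1\Rightarrow3$.} Laws with bounded density with respect to the score law $\mu$ of $X$ are dense among the laws on $I$. If some two-group instance on $I$ had a witness, then by Lemma~\ref{lem:transfer}(a) so would one with bounded densities. A small multiple of $w_1\nu_1+w_2\nu_2$ is then at most $\mu$, and Lemma~\ref{lem:transfer} produces two groups contradicting 1. Hence no two-group instance on $I$ has a witness.

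By Theorem~\ref{thm:twins}(a), $\F$ is strictly monotone along the front of every regular law on $I$. The direction is the sign of $\F(p,1,p)-\F(p,0,0)$. Every $p\in(l,u)$ is the mean of a regular law, so this continuous function has no zero on $(l,u)$ and its sign is constant. Exchanging the labels if necessary, we take it to be positive. Since regular laws are dense, (A1) follows.

Now take $z$ and $c=(p,q,\rho)$ as in (A2), and let $\theta=\theta(c)$. If $q<1$ and $\rho=pq$, we may replace $c$ by $(p,0,0)$. This keeps $\theta=p$ and, by (A1), does not increase $\F(c)$. In each remaining case, $c$ is the unique maximizer of $U_t$ for some law on $I$, with $t$ equal or arbitrarily close to $\theta$:
\begin{itemize}
\item if $q=1$, take the point mass at $p$ and $t=0$;
\item if $q=0$, take the point mass at $p$ and $t\in(p,1)$;
\item otherwise, put mass $q$ at $\rho/q$ and mass $1-q$ at $\theta$, and take $t\in(\theta,\rho/q)$.
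\end{itemize}
The profile $(z,c)$ has a replacement for all weights. Lemma~\ref{lem:small} gives $y_t$ on the front of $\nu$ with $U_t(y_t)\ge U_t(z)$ and $|\F(y_t)-\F(c)|\le\F(z)-\F(c)$. In particular $\F(y_t)\le\F(z)$. Letting $t\to\theta$, we find $y$ on that front with $U_\theta(y)\ge U_\theta(z)$ and $\F(y)\le\F(z)$. The acceptance rate of $z^\theta$ is at most that of $y$, so (A1) gives $\F(z^\theta)\le\F(z)$.

\medskip\noindent\textbf{$3\Rightarrow2$.} By symmetry, let $\F$ be acceptance-driven. We construct a replacement for an arbitrary profile.

\smallskip\noindent\emph{Step 1: accepting everyone maximizes $\F$.}
Let $c=(p',1,p')$ with $p'\in I\cap(0,1)$. Suppose that $\F(z)>\F(c)$ for some $z\in\ips(\nu)$ with $\nu$ on $I$. By continuity, we may assume that $\nu$ is regular, $0<q<1$ and $\rho<L_\nu(q)$. Then $z^0$ has the same true positives as $z$ and fewer acceptances, so $\F(z^0)>\F(z)$. As $\theta(c)=0$, this contradicts (A2). Hence $\F(p',1,p')$ is a constant $M$, and $\F\le M$ on the IPS of every law on $I$.

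\smallskip\noindent\emph{Step 2: a first improvement.}
Let $\bz$ be a profile with $z_i=(p_i,q_i,\rho_i)$ and gap $g$. Write $\tau_i=\tau_{\nu_i}$ and $f_i=\F\circ\tau_i$, and set
\[
v=\max\Big\{\max_i\F(z_i),\ \min_i f_i(q_i)\Big\}.
\]
Call group $i$ \emph{low} if $f_i(q_i)\le v$, and \emph{high} otherwise. At least one group is low. Keeping $q_i$ fixed, raise $\rho_i$ until $z_i=\tau_i(q_i)$ if $i$ is low, and until $\F(z_i)=v$ if $i$ is high.

All values now lie in $[v-g,v]$. This is clear if $v$ is the largest of the original values, and otherwise all the new values equal $v$. The pooled matrix has not become worse. It thus suffices to find a threshold profile with gap at most $g$ whose pooled matrix dominates that of the new $\bz$.

\smallskip\noindent\emph{Step 3: a common Immediate Utility.}
Every group has $f_i(0)\le v$. For a low group this follows from (A1). For a high group, apply (A2) with $c$ the matrix of a low group, and then (A1). We can therefore define
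\[
b_i(r)=\max\{q: f_i(q)\le r\}\qquad(v\le r\le M).
\]
The function $b_i$ is non-decreasing and right-continuous. By Step 1, $f_i(b_i(r))=r$ and $b_i(M)=1$. Put
\[
c_i=\tau_i(b_i(v)),\qquad \theta=\min_i\theta(c_i),\qquad a_i=\min\{q_i,b_i(v)\},\qquad h_i=U_\theta\circ\tau_i .
\]
We claim that
\begin{equation}\label{eq:key}
h_i(q)\ge U_\theta(z_i)\qquad\text{for all }q\in[a_i,1].
\end{equation}
Since $h_i$ is concave, it is enough to check the two endpoints.

For a low group, $a_i=q_i$ and equality holds there. For a high group, $a_i=b_i(v)<q_i$. Apply (A2) with the $c_j$ that attains $\theta$, noting that $\F(c_j)=v=\F(z_i)$. It shows that the acceptance rate of $z_i^\theta$ is at most $a_i$. We have $h_i\ge U_\theta(z_i)$ at that rate and at $q_i$, hence also at $a_i$.

Finally, in both cases $h_i(1)-h_i(a_i)=(1-a_i)\big(\theta(\tau_i(a_i))-\theta\big)\ge0$, because $\theta(\tau_i(a_i))\ge\theta(c_i)\ge\theta$. This proves \eqref{eq:key}.

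\smallskip\noindent\emph{Step 4: restoring the number of acceptances.}
Let $Q=\sum_iw_iq_i$, and let $r$ be the least number in $[v,M]$ with $\sum_iw_ib_i(r)\ge Q$. We choose rates $q_i'\ge a_i$ with $\sum_iw_iq_i'=Q$.
\begin{itemize}
\item If $r=v$, take $q_i'\in[a_i,b_i(v)]$. This is possible because $\sum_iw_ia_i\le Q$. All values $f_i(q_i')$ lie in $[v-g,v]$.
\item If $r>v$, take $q_i'\in[b_i(r-),b_i(r)]$, where $b_i(r-)$ is the left limit. This is possible because $\sum_iw_ib_i(r-)\le Q$. All values $f_i(q_i')$ equal $r$.
\end{itemize}
The threshold profile $(\tau_i(q_i'))_i$ has gap at most $g$ and the same pooled acceptance rate as $\bz$. By \eqref{eq:key}, its pooled $U_\theta$ is no smaller. Its pooled $\rho$ and $\eta$ are therefore no smaller, and it is the required replacement.
\end{proof}

Strict metrics that satisfy the condition do exist.

\begin{corollary}\label{cor:counter}
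The polynomial
\[
\F^*=-\FN\cdot(1+\TP\cdot\FP)
\]
is a strict evaluation metric and is not constant on any front. It is safe on every instance.
\end{corollary}

\begin{proof}
Let $G=-\F^*$. In terms of the errors $a=\FN$ and $b=\FP$, we have $G=a+a(p-a)b$. Then $\partial_aG=1+(p-2a)b\ge1-p(1-p)>0$ and $\partial_bG=a(p-a)$, which proves strictness. It also shows that $G\le p$, the value at $a=p$. The two ends of a front have $G=p$ and $G=0$.

We check (A1) and (A2) on $[0,1]$ using two estimates. First,
\begin{equation}\label{eq:for}
\theta(z)\ge\FN\cdot(1+q)\ge G(z)\ge\FN .
\end{equation}
Second, let $z'$ have the same base rate as $z$, with $\TP'\le\TP$ and $\FP'\le\FP$. Then $\FN'\ge\FN$ and $\TP\cdot\FP-\TP'\cdot\FP'\le q-q'$, so
\begin{equation}\label{eq:drop}
G(z')-G(z)\ge(\rho-\rho')-\FN\cdot(q-q').
\end{equation}

If $z,z'$ lie on one front and $q'<q$, concavity gives $\rho-\rho'\ge\theta(z)(q-q')$. By \eqref{eq:for} and \eqref{eq:drop}, $G(z')\ge G(z)$. This is (A1).

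For (A2), let $G(c)\ge G(z)$, $\theta=\theta(c)$ and $z'=z^\theta$. By \eqref{eq:for}, $\theta\ge G(c)\ge G(z)\ge\FN$. If $q'=0$, then $G(z')=p\ge G(z)$. Otherwise $\rho-\rho'=\theta(q-q')$ with $q'\le q$, and \eqref{eq:drop} gives $G(z')\ge G(z)$. Theorem~\ref{thm:main} now applies.
\end{proof}

These results have the following consequences.
\begin{itemize}
\item Theorem 9 of \cite{FC} fails on \emph{every} atomless population with aleatoric uncertainty, since $\F^*$ meets its hypotheses there. The metric $\F^*$ depends on the IPS only through the base rate, a dependence that \cite{FC} explicitly admits.
\item The proof in \cite{FC} breaks at its last step, which assumes that a small group receives the model maximizing $\E$ on its own level set of $\F$. In fact $\E$ is evaluated on the pooled matrix, so a small group is judged by a linear function set by the large one, as in Lemma~\ref{lem:small}.
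\item The sufficient condition $\partial_\eta\F\cdot\partial_\rho\F\le0$ of \cite[Theorem 7]{FC} is not necessary. In the coordinates $(\eta,\rho)$ used there, both derivatives of $\F^*$ are positive at every matrix with positive entries.
\item By Step 1, a strict metric that satisfies the conditions of Theorem~\ref{thm:main} gives its highest rating to a constant model. Every strict metric that prefers some model on $X$ to both constant models can therefore force cherry-picking.
\end{itemize}

\begin{example}[Example~\ref{ex:clinic} Revisited]
Suppose that the clinic equalizes a weighted sum of sensitivity and specificity, $\F=\rho/p+\kappa\eta/(1-p)$ with $\kappa>0$. Let $0<l<u<1$ and put $\Lambda=\frac{u(1-l)}{l(1-u)}$. Then $\F$ is safe on all instances on $I$ if and only if
\[
\kappa\le1/\Lambda\quad\text{or}\quad\kappa\ge\Lambda .
\]
Indeed, removing a mass $m$ of acceptances with mean score $\sigma$ changes $\F$ by
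\[
m\Big(\kappa\,\frac{1-\sigma}{1-p}-\frac\sigma p\Big).
\]
Laws on $\{l,u\}$ with $\sigma=l$ and $p\to u$ show that (A1) requires $\kappa\le1/\Lambda$.

Conversely, let $\kappa\le1/\Lambda$. The change is then non-positive for all $\sigma,p\in I$, which gives (A1). If $c$ rejects someone, $z^{\theta(c)}$ arises from $z$ by such a removal, with $\sigma=\theta(c)$ or with $\sigma$ the precision of $z$. So (A2) holds in this case. If $c$ accepts everyone, then $\F(z)\ge1$. For $m>0$ the change is strictly negative unless $(\sigma,p)=(l,u)$, which no law on $I$ allows. Hence $z$ accepts everyone too, and $z^0=z$. Exchanging the labels gives the case $\kappa\ge\Lambda$.

For risks in $[0.1,0.9]$ we have $\Lambda=81$. To be protected for all such communities, the clinic must weigh one rate at least $81$ times as heavily as the other.
\end{example}

\subsection{A Prescribed Objective}

So far the objective has been arbitrary. We now fix it to be $U_t$; accuracy corresponds to $t=1/2$. In this subsection $\F$ need not be monotone. It may also depend on the law of the group, as in \cite{FC}, provided that it is jointly continuous in the matrix and the law. Define
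\[
V_t=\{\F(c): c\text{ maximizes }U_t\text{ on }\ips(\nu)\text{ for some law }\nu\text{ on }I\}.
\]

\begin{theorem}\label{thm:linear}
Fix $t\in(l,u)$ and $\lambda\in(0,\infty]$. The objective $\E=U_t$ forces cherry-picking on no instance on $I$ if and only if the following holds:
\begin{itemize}
\item[(L)] For every law $\nu$ on $I$ and every $z\in\ips(\nu)$ with $\F(z)\in V_t$, some $y$ on the front of $\nu$ has $\F(y)=\F(z)$ and $U_t(y)\ge U_t(z)$.
\end{itemize}
If (L) fails, two groups suffice.
\end{theorem}

\begin{corollary}\label{cor:linear}
Let $I=[0,1]$, $t\in(0,1)$ and $\lambda\in(0,\infty]$. With objective $U_t$:
\begin{itemize}
\item equalizing accuracy can force cherry-picking if and only if $t\ne1/2$;
\item equalizing $F_\beta$ can force it if and only if $t<1/(1+\beta^2)$;
\item equalizing balanced accuracy never forces it.
\end{itemize}
\end{corollary}

Both results are proved in the Appendix. The case of accuracy with $t=1/2$ agrees with \cite{zeng1}. When accuracy is the objective, equalizing $F_1$ never forces cherry-picking, whereas equalizing $F_\beta$ with $\beta<1$ can. Balanced accuracy shows that the concave objective in Theorem~\ref{thm:twins} cannot in general be replaced by such a $U_t$.

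\section{Conclusions, Future Work and Limitations}

We have determined which strict metrics can be equalized without ever forcing cherry-picking. They exist, but each of them rates a constant decision as highly as any classifier. The warning of Favier and Calders therefore stands for the usual measures of predictive quality. It applies even to groups of equal size, with equal base rates and nearly equal ROC curves.

Our results have several limits. Theorems~\ref{thm:twins} and~\ref{thm:main} concern functions of the confusion matrix and scores whose support is an interval. Only Theorem~\ref{thm:linear} allows the general dependence on the IPS considered in \cite{FC}. Precision is not covered, because it has no continuous extension to $q=0$; it is treated in \cite{baumann,zeng2}. Finally, the two groups in Theorem~\ref{thm:main} need not exhaust $X$. For partitions of one given population, Theorem~\ref{thm:twins} has a converse only for nearly identical groups. An exact criterion for all its partitions remains open, as does one for non-strict metrics with arbitrary objectives.

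\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:witness}]
A replacement of a solution is again a solution, so an instance without witnesses is safe.

Let $\bz$ be a witness with pooled entries $\eta_0,\rho_0$ and gap $g_0$. Put
\[
\Phi(\eta,\rho)=(\eta_0-\eta)_+^2+(\rho_0-\rho)_+^2 .
\]
This function is convex, $C^1$ and non-increasing in each variable. The threshold profiles form a compact set $T$, and $\Phi(\bar y)>0$ on its compact subset $\{g\le g_0\}$. For large $C$ we thus have $C\Phi+g>g_0$ on $T$. By compactness, $C\Phi+g\ge g_0+2\gamma$ on $T$ for some $\gamma>0$. Take $\E=-C\Phi+\gamma(\eta+\rho)$. Then $\E-g$ is at most $-g_0-\gamma$ on $T$ and at least $-g_0$ at $\bz$. Solutions exist by compactness, and none lies in $T$.

If $g_0=0$, take $\E=-\Phi$. For every $\lambda$ the optimal value is $0$, and a threshold profile attaining it would replace $\bz$.
\end{proof}

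\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
(a) Let $\nu_i^n\to\nu_i$ and let $\bz$ be a witness. By the formula for the IPS, there are profiles $\bz^n\to\bz$ of the perturbed instances. If infinitely many of them had replacements, a limit point of these would replace $\bz$. For a common witness $(p,q,\rho)$, use in both groups the matrix
\[
\big(p,\ q,\ \min\{\rho,L_{\nu_1^n}(q),L_{\nu_2^n}(q)\}\big).
\]
Its last coordinate is at least $pq$, so it is achievable in both.

(b) We use the following theorem of \cite{DWW}. Given finitely many finite atomless measures, and finitely many measurable functions $h_j\ge0$ with sum $1$, there is a measurable partition $(S_j)$ such that $m(S_j)=\int h_j\,dm$ for every $j$ and each of the measures $m$.

Let $h_i=m_i\frac{d\nu_i}{d\mu}\circ s$ for $i=1,2$, and $h_3=1-h_1-h_2$. Divide $[0,1]$ into intervals $B$ of length $1/n$. With $P$ the measure on $X$, apply the theorem to $s\,dP$ and to the restrictions of $P$ to the sets $s^{-1}(B)$. For $i=1,2$, the set $S_i$ has size $m_i$, and its law has the same mean as $\nu_i$ and the same mass on every $B$. These laws converge to $\nu_i$ as $n\to\infty$.
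\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
The sets $\ips(\mu_n)$ converge to $\ips(\mu)$ in the Hausdorff distance. Any sequence of points of $\ips(\mu_n)$ that maximize $U_t$ up to $o(1)$ therefore converges to $c$. This applies to $c_n$.

If $(y_n,y_n')$ are the given threshold profiles, then
\[
0\le(1-w_n)\big(U_t(c_n)-U_t(y_n')\big)\le w_n\big(U_t(y_n)-U_t(z_n)\big)\le w_n .
\]
Hence $U_t(y_n)\ge U_t(z_n)$ and $y_n'\to c$. By continuity of $\F$, any limit point $y$ of $(y_n)$ has the required properties. The argument is the same if $\F$ also depends continuously on the law.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:twins}(c)]
Replacing $\F$ by $-\F$ does not change gaps, so assume $f'>0$. Suppose that there are $(1/n)$-twin partitions with sizes $w,1-w$, fronts $L_i^n$ and witnesses $\bz^n$. Passing to a subsequence, let $\bz^n\to\bz$, and let $\bar q$ be the pooled acceptance rate of $\bz$.

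The one-sided slopes of $L_i^n$ are monotone, lie in $[l,u]$, and converge on $(0,1)$ to $L'$. Since $L'$ is continuous and runs from $u$ to $l$, the convergence is uniform. For large $n$, the functions $f_i^n(q)=\F(p,q,L_i^n(q))$ therefore increase at a rate of at least some fixed $m>0$. They equal $f(0)$ at $0$ and $f(1)$ at $1$.

Start from the threshold profile with the same acceptance rates as $\bz^n$. It raises the pooled $\rho$ by some $D_n\ge0$. Since $\F$ is Lipschitz and $w$ is fixed, it raises the gap by at most $CD_n$, with $C$ independent of $n$. Now move acceptances along the fronts from the group with the larger $\F$ to the other, keeping the pooled acceptance rate fixed. The gap falls at a rate of at least $m$ per unit of population moved. Because the endpoint values agree, it reaches $0$ with both rates still in $[0,1]$.

As $f$ is injective, both components of the resulting gap-$0$ profile converge to $\tau_\mu(\bar q)$. That profile does not replace $\bz^n$, so its pooled $\rho$ is smaller than that of $\bz^n$. In the limit, the pooled $\rho$ of $\bz$ is at least $L(\bar q)$. Strict concavity of $L$ forces $z_1=z_2=\tau_\mu(\bar q)$.

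Throughout the transfer both rates are thus $\bar q+o(1)$, and the slopes of the two fronts differ by $o(1)$. Stop the transfer as soon as the gap is at most $g(\bz^n)$. A mass of at most $CD_n/m$ has been moved, so the loss in pooled $\rho$ is at most $o(1)D_n$. For large $n$ this is at most $D_n$, and we have replaced $\bz^n$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
The pairs $(c,\nu)$ in the definition of $V_t$ are closed under mixtures, so $V_t$ is an interval. So is the subset $V^\circ$ obtained from laws with $\nu(\{t\})=0$. Moving the accepted part of an atom at $t$ slightly up, and the rejected part slightly down, shows that $V^\circ$ is dense in $V_t$. Hence $V^\circ$ contains the interior of $V_t$.

Assume (L), and let $\bz$ be a solution. Choose a maximizer $c_i$ of $U_t$ in each group, and let $J\subseteq V_t$ be the smallest interval containing all $\F(c_i)$. Move each $z_i$ along the segment towards $c_i$ until its value is the point of $J$ nearest to its original value. This neither lowers $U_t$ nor increases the gap. Applying (L) in each group gives a threshold solution.

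Conversely, assume that cherry-picking is never forced with two groups. Let $z\in\ips(\nu)$ have value $v\in V^\circ$, say $v=\F(c)$ with $c$ the unique maximizer for a law $\mu$. With weights $(w,1-w)$, the profile $(z,c)$ has gap $0$, and its pooled $U_t$ is within $w$ of the unconstrained maximum. A threshold solution thus has pooled $U_t$ at least as large and gap at most $w/\lambda$. Letting $w\to0$, Lemma~\ref{lem:small} gives the required $y$.

For general $v\in V_t$, let $c$ maximize $U_t$ on $\ips(\nu)$. If $\F(c)=v$, take $y=c$. Otherwise the segment from $z$ to $c$ contains points $z_n$ whose values lie strictly between $v$ and $\F(c)$ and tend to $v$. These values belong to $V^\circ$, and $U_t(z_n)\ge U_t(z)$. A limit point of the corresponding front points $y_n$ satisfies (L).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Let $z$ lie strictly below its front and have value $v$. For each of the three metrics, at base rate $p$, the function $\F-v$ has the sign of $U_\sigma-U_\sigma(z)$, with $\sigma$ as follows:
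\[
\begin{array}{l|ccc}
 & \sigma & \F(p,0,0) & \F(p,1,p)\\ \hline
\text{accuracy} & 1/2 & 1-p & p\\
F_\beta & v/(1+\beta^2) & 0 & (1+\beta^2)p/(1+\beta^2p)\\
\text{balanced accuracy} & p & 1/2 & 1/2
\end{array}
\]
The function $L_\nu(q)-\sigma q$ is concave. Hence the level line of $z$ meets the front at a smaller acceptance rate if and only if $\F(p,0,0)\le v$, and at a larger one if and only if $\F(p,1,p)\le v$. Along this line, $U_t=U_\sigma(z)+(\sigma-t)q$. So (L) requires the first inequality if $\sigma<t$, the second if $\sigma>t$, and at least one of them if $\sigma=t$.

For balanced accuracy, $V_t\subseteq[1/2,1]$ and both inequalities hold. For accuracy with $t=1/2$, we have $V_t\subseteq[1/2,1]$ and at least one holds. For $F_\beta$ with $t\ge1/(1+\beta^2)$, we have $\sigma\le t$ and the first holds.

In the remaining cases, $V_t$ is an interval containing $1$ and some smaller value, so it contains every $v<1$ close enough to $1$. Fix such a $v$, with $v/(1+\beta^2)>t$ in the case of $F_\beta$. Take a law on $\{0,1\}$, with $p$ close to $1$ if $\sigma>t$ and close to $0$ if $\sigma<t$. The required inequality then fails. The open segment from the always-wrong model to the perfect one contains a matrix of value $v$ strictly below the front, so (L) fails.
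\end{proof}

\end{document}
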